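# Locally Optimal Quantized Controls in Polynomial Time for Quadratic Terminal Costs of Fixed Rank

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider discrete-time linear systems with a scalar control taking the values $0,1,\dots,q$. The cost is the sum of arbitrary tabulated control costs and a quadratic terminal cost of rank $s$, which may be indefinite. Global minimization is NP-hard already for $s=1$. We show that, for every fixed $s$, a control sequence that cannot be improved by changing one stage can be computed exactly in polynomial time. In particular, a locally maximal cut can be found in polynomial time when the edge weights are given as inner products of vectors of fixed dimension. If changes at up to eleven stages are allowed, the problem is PLS-complete even for a scalar state.

## I. Introduction

Bertsekas [1] studied control problems in which the system is linear in the state and only the terminal state is penalized. The Hessian of the cost is then a block diagonal matrix plus a matrix of rank at most $s$, where $s$ is the rank of the terminal Hessian. His scaled conjugate gradient method exploits this form and solves the convex linear-quadratic problem in $s+1$ steps, whatever the horizon.

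We ask whether the same structure helps when the controls are quantized, as with on-off actuators. The global problem then contains subset sum, so we seek a sequence that no change at a single stage can improve. Without a bound on $s$, this includes the local max-cut problem. That problem is complete for the class PLS of polynomial local search problems [2], [3], even on graphs of degree five [4]. For comparison, finding a Karush–Kuhn–Tucker (KKT) point of a general quadratic over a box is complete for the related class CLS [5].

Several positive results are known. At fixed rank, zero-one quadratic minimization is polynomial in the concave case [6] and in further special cases [7]. Dynamic programming treats the general fixed-rank case in pseudopolynomial time. Approximate local optima can be computed efficiently [8], and so can exact local cuts of a complete graph whose weights have been randomly perturbed [9]. With a single coupling quantity, exact local optima are available for balancing two machines [10] and for the continuous quadratic knapsack problem [11]. We know of no earlier polynomial algorithm for our problem even when $s=2$, the controls are binary, and the terminal cost is convex.

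We give such an algorithm for every fixed $s$. The obstacle is that a descent can make a very long series of tiny improvements. We turn these near ties to our advantage. If they occur in enough directions, dynamic programming needs only polynomially many states, however fine the accuracy. If they do not, some controls can be fixed permanently.

The dynamic program borrows the merging of nearby states from approximation schemes [12], the selection of affine pieces at test points from point-based value iteration [13], and barycentric bases from [14]. Section II states the result, Section III describes the algorithm, and Section IV justifies its basic step. Section V gives two applications and a limitation.

## II. A Class of Quantized Control Problems

Consider the system and cost

$$x_{k+1}=A_kx_k+b_ku_k,\qquad u_k\in\{0,1,\dots,q\},\qquad k=0,\dots,N-1, \tag{1}$$

$$J(u)=x_N'Qx_N+r'x_N+\sum_{k=0}^{N-1}l_k(u_k). \tag{2}$$

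The initial state is given, $Q$ is symmetric of rank $s\ge1$, and each $l_k$ is given by a table. All data are rational, $L$ denotes their total binary length, and $N\ge2$. The state dimension is unrestricted. The case $q=1$ also covers an arbitrary input term $f_k(u_k)$, as in [1], with a two-valued control.

We call $u$ *stagewise optimal* if $J(u)\le J(v)$ for every $v$ that differs from $u$ at one stage.

*Proposition 1:* For fixed $s$, a stagewise optimal sequence for (1), (2) can be computed deterministically in time $(qN)^{O(s^2)}L^{O(1)}$.

To prepare for the proof, eliminate the states and factor $Q$ by symmetric Gaussian elimination. Up to a constant, this gives

$$J(u)=\langle y(u),y(u)\rangle+\sum_k c_k(u_k),\qquad y(u)=\sum_k u_ka_k, \tag{3}$$

where $a_k\in\mathbb Q^s$ and $\langle\cdot,\cdot\rangle$ is a symmetric bilinear form, possibly indefinite. After clearing denominators, we may assume that $J$ is integer valued.

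Let $F$ be a set of stages. An assignment $h$ to the stages outside $F$ is a *head*, and an assignment $t$ to $F$ is a *tail*. These words do not refer to time order. The set of all points with head $h$ is the *face* $(h,F)$, and $F$ is its *free set*. We write $(u,F)$ for the face through $u$ with free set $F$. For a face $P$, let $F_P$ be its free set and $J_P$ the minimum of $J$ on $P$.

Let $y(h)$ and $y(t)$ be the corresponding partial sums in (3), and define

$$V_h(z)=\langle y(h),y(h)+2z\rangle+\sum_{k\notin F}c_k(h_k),\qquad d_F(h,g)=\max_{k\in F}\big|2\langle y(h)-y(g),a_k\rangle\big|,$$

with $d_\emptyset=0$. For any two heads and any tail,

$$J(h,t)-J(g,t)=V_h(y(t))-V_g(y(t)), \tag{4}$$

$$\big|J(h,t)-J(g,t)-V_h(0)+V_g(0)\big|\le qN\,d_F(h,g). \tag{5}$$

We shall use one standard geometric fact: for fixed $d$, the sign patterns of $m$ rational affine functions on $\mathbb R^d$ number $O(m^d)$ and can be listed in polynomial time [15].

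## III. The Algorithm

An *edge* is a pair of points $v,w$ that differ at exactly one stage, called its *direction*. If both lie in a face $P$, the *height* of the edge in $P$ is

$$J(v)+J(w)-2J_P.$$

Both ends of an edge of height at most $\tau$ have cost at most $J_P+\tau$.

For a set $E$ of stages, put

$$\operatorname{cl}E=\Big\{k:\ a_k=\sum_{l\in E}\theta_la_l\ \text{ for some }\theta\text{ with }\sum_l\theta_l^2\le1\Big\}.$$

This set contains $E$ and increases with $E$.

Given $u\in P$, the *growth from $u$ in $P$ with tolerance $\tau$* is the following process, which is used only in the analysis. Start with $E=\emptyset$. Add a stage $k\in F_P\setminus E$ to $E$ whenever some edge of $P$ with direction $k$ and height at most $\tau$ has an end in the face $(u,F_P\cap\operatorname{cl}E)$. The condition for adding $k$ is monotone in $E$, so the final set does not depend on the order of the additions.

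We call $u$ *$\tau$-mobile in $P$* if the final set satisfies $F_P\subset\operatorname{cl}E$. Otherwise the growth ends at a proper face of $P$, and all edges of $P$ leaving that face have height greater than $\tau$.

A face $P$ is *$\epsilon$-open* if every $u\in P$ with $J(u)\le J_P+\epsilon$ is $6N^2\epsilon$-mobile in $P$. The next proposition is proved in Section IV.

*Proposition 2:* Let $P$ be $\epsilon$-open, where $\epsilon>0$ is rational of length $L^{O(1)}$, and put $\eta=\epsilon/(8N)$. Each of the following can be done in time $(qN)^{O(s^2)}L^{O(1)}$.

a) Given a face $C\subset P$ with $J_C\le J_P+2N\eta$, either conclude correctly that $C$ is $\eta$-open, or find a proper face $C'\subset C$ such that

$$J_{C'}\le J_C+2\eta \tag{6}$$

and every edge of $C$ with exactly one end in $C'$ has height greater than $4N\eta$ in $C$.

b) If $\epsilon\le1$, find a minimizer of $J$ on $P$.

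### Face Reduction Method

Initially, $P$ is the set of all control sequences. The number $\epsilon\ge1$ is an upper bound on $\max J-\min J$, computed from the coefficients in (3).

1. If $\epsilon\le1$, return the minimizer on $P$ given by Proposition 2b).
2. Put $\eta=\epsilon/(8N)$ and $C=P$.
3. Apply Proposition 2a). If it returns $C'$, replace $C$ by $C'$ and repeat this step.
4. Replace $(P,\epsilon)$ by $(C,\eta)$ and return to Step 1.

*Proof of Proposition 1:* Initially every edge has height at most $2\epsilon$, so $P$ is $\epsilon$-open. Each replacement in Step 3 fixes at least one stage. There are therefore at most $N$ replacements in the whole run, and (6) shows that $J_C\le J_P+2N\eta$ always holds. Step 4 preserves openness. The number of passes is at most polynomial in $L$, which gives the time bound.

The returned point $u$ cannot be improved at a stage that is still free. Any other stage $k$ was fixed in some replacement of $C$ by $C'$, with some value of $\eta$. Later values of $\eta$ are no larger, so (6) gives $J(u)\le J_C+2N\eta$. If $v$ differs from $u$ only at stage $k$, the edge $\{u,v\}$ lies in $C$ and leaves $C'$. Hence

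$$J(u)+J(v)-2J_C>4N\eta\ge2\big(J(u)-J_C\big),$$

and $J(v)>J(u)$. Q.E.D.

## IV. Justification of the Reduction Step

### Heads with Many Near Ties

Fix a face $P$. A face $(h,F)\subset P$ is *$\tau$-spanned* if there is a set $E\subset F$ such that $F\subset\operatorname{cl}E$ and every $l\in E$ is the direction of an edge of $(h,F)$ with height at most $\tau$ in $P$.

We attach a set of test points to each $F$. Choose $B\subset F$ so that the vectors $a_l$, $l\in B$, form a basis of maximum volume for the span of $\{a_k:k\in F\}$. By Cramer's rule, each $a_k$ with $k\in F$ has coordinates in $[-1,1]$ in this basis. Let $Z_F$ consist of the vectors in this span whose coordinates are multiples of $1/(4sN^2)$ in $[-qN,qN]$. Then $|Z_F|=(qN)^{O(s)}$.

The point of the next proposition is that this one grid works for every $\tau$, however small.

*Proposition 3:* If $(h,F)$ is $\tau$-spanned, there is a point $z\in Z_F$ such that every face $(g,F)\subset P$ with $V_g(z)\le V_h(z)$ satisfies

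$$d_F(g,h)\le4N^2\tau.$$

*Proof:* If $E$ is empty, all $a_k$ with $k\in F$ vanish and $d_F=0$. Otherwise choose one of the stated edges for each $l\in E$. Let $z_0$ be the average of $y(t)$ over the $2|E|$ tails of their ends, counted with multiplicity. Choose $z\in Z_F$ so that the coordinates of $z-z_0$ have absolute sum at most $1/(4N^2)$.

Put $\Delta=d_F(g,h)$ and consider the affine function $D=V_g-V_h$. Since $D(z)\le0$, we have $D(z_0)\le\Delta/(4N^2)$. At each chosen tail, $J(g,t)\ge J_P\ge J(h,t)-\tau$. By (4), the $2|E|$ numbers $D(y(t))+\tau$ are therefore nonnegative. Their sum is at most

$$\Gamma=2N\big(\tau+\Delta/(4N^2)\big).$$

The two numbers belonging to the edge of direction $l$ differ by a nonzero integer multiple of $2\langle y(g)-y(h),a_l\rangle$. This quantity thus has absolute value at most $\Gamma$ for $l\in E$. Since $F\subset\operatorname{cl}E$, it follows that

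$$\Delta\le N\Gamma=2N^2\tau+\Delta/2 .$$

Q.E.D.

### The Dynamic Programming Graph

We use rooted directed graphs of the following kind. The nodes are faces of $P$, and the root is $P$. An arc leaving a node with free set $F$ has a nonnegative length and a label $(k,b)$, where $k\in F$ and $b\in\{0,\dots,q\}$. It enters a node with free set $F\setminus\{k\}$.

A path $\pi$ from the root *spells* the head obtained by adjoining the assignments $u_k=b$ on its arcs to the head of $P$. This need not be the head of its last node. The sum of the arc lengths is denoted by $|\pi|$.

*Proposition 4:* Let $\mathcal F$ be a family of subsets of $F_P$ that contains $F_P$, and let $0<\delta\le\tau$. One can construct such a graph with at most $|\mathcal F|(qN\tau/\delta)^{O(s)}$ nodes, in time polynomial in this bound and the length of the data, with the following properties.

a) If a path $\pi$ from the root spells $h$ and ends at $(g,F)$, then for every tail $t$,

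$$\big|J(h,t)-J(g,t)-|\pi|\big|\le\delta. \tag{7}$$

b) Let $u\in P$, and let $F_P=F_0\supset F_1\supset\dots\supset F_p=\emptyset$ be members of $\mathcal F$, each with one element fewer than its predecessor. If all the faces $(u,F_j)$ are $\tau$-spanned, then $u$ is spelled by a path whose nodes have free sets $F_0,\dots,F_p$.

*Proof:* Process the sets $F\ne F_P$ of $\mathcal F$ in order of decreasing size. A *candidate* for $F$ is obtained from a node with free set $F\cup\{k\}$, $k\notin F$, by assigning a value $b$ to stage $k$. For each $z\in Z_F$, select a candidate head that minimizes $V_h(z)$, if there are any candidates. Retain the candidates within $d_F$-distance $12N^2\tau$ of a selected one.

Examine the retained candidates $h$ in order of increasing $V_h(0)$. If an existing node $(g,F)$ satisfies $d_F(h,g)\le\delta/(qN^2)$, assign $h$ to it. Otherwise create the node $(h,F)$ and put $g=h$. Draw an arc from the node that produced $h$ to $(g,F)$, with label $(k,b)$ and length $V_h(0)-V_g(0)\ge0$.

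The distance $d_F$ is induced by a seminorm on $\mathbb R^s$. A volume comparison shows that at most $(1+24qN^4\tau/\delta)^s$ nodes are created near each selected candidate. This gives the size bound. By (5), each arc contributes an error of at most $\delta/N$, which proves a).

For b), suppose that the path has been constructed as far as $F_{j-1}$. Form the next candidate by using the value prescribed by $u$. By (7) and $|\pi|\ge0$, its cost with any tail exceeds the corresponding cost in $(u,F_j)$ by at most $\delta$. The candidate face is therefore $3\tau$-spanned. By Proposition 3 it lies within $12N^2\tau$ of a selected candidate, so it is retained. Q.E.D.

A path from the root is *complete* if its last node is a single point. Its *value* is its length plus the cost of that point. By (7), the value is within $\delta$ of the cost of the sequence spelled.

### Avoiding Near Ties along a Path

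We shall have to find a path for which many inequalities hold at once. The next proposition makes this possible.

Consider a layered directed graph with a source and a sink, in which every arc lies on a source-to-sink path and all such paths have $p\le N$ arcs. Each arc has a length, a vector in $\mathbb Q^{s+1}$, and a set of *marks* from an index set $I$. For $i\in I$, let $\Phi_i(\pi)$ be a rational affine function of the sum of the vectors on the source-to-sink path $\pi$. Call $\pi$ *$\beta$-clear* if $\Phi_i(\pi)>\beta$ for every mark $i$ that it carries.

*Proposition 5:* Suppose that $\Phi_i(\pi)\ge0$ whenever $\pi$ carries the mark $i$, and let $\beta>0$. For fixed $s$, one can in polynomial time either conclude that there is no $N\beta$-clear path, or find a $\beta$-clear path that is no longer than any $N\beta$-clear path.

*Proof:* Call a path from the source to a node a prefix, and a path from a node to the sink a suffix. The *$i$-excess* of a prefix is the value of the linear part of $\Phi_i$ on it, minus the least such value among prefixes ending at the same node. Appending an arc $e$ increases this excess by a number $r_i^+(e)\ge0$ that depends only on $i$ and $e$. Define suffix excesses and numbers $r_i^-(e)\ge0$ symmetrically.

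If $e$ carries the mark $i$, let $m_i(e)\ge0$ be the minimum of $\Phi_i$ over paths through $e$. For any such path,

$$\Phi_i(\pi)=m_i(e)+(i\text{-excess before }e)+(i\text{-excess after }e). \tag{8}$$

The numbers $r_i^\pm(e)$ and $m_i(e)$ are found by shortest path computations.

At a node of depth $j$, a path determines two sets:

$$X=\{i:\text{its prefix has }i\text{-excess}>j\beta\},\qquad Y=\{i:\text{its suffix has }i\text{-excess}>(p-j)\beta\}.$$

At a given node, each is determined by a sign pattern of $|I|$ affine functions on $\mathbb R^{s+1}$. We can therefore list $O(|I|^{s+1})$ sets that include all possibilities for $X$, and likewise for $Y$.

Form a new graph whose nodes are the triples $(\nu,X,Y)$ from these lists. Require $X=\emptyset$ at the source and $Y=\emptyset$ at the sink. An arc $e$ from $\nu$ to $\nu'$ gives an arc of the same length from $(\nu,X,Y)$ to $(\nu',X',Y')$ if:

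1. $r_i^+(e)>\beta$ for all $i\in X'\setminus X$;
2. $r_i^-(e)>\beta$ for all $i\in Y\setminus Y'$;
3. every mark $i$ of $e$ satisfies $m_i(e)>\beta$, or $i\in X$, or $i\in Y'$.

An $N\beta$-clear path lifts to this graph with its true sets $X,Y$. Conditions 1 and 2 follow from the definitions. If condition 3 failed at an arc leaving depth $j$, then (8) would be at most $\beta+j\beta+(p-j-1)\beta\le N\beta$.

Conversely, consider any source-to-sink path in the new graph. If $i\in X$, some earlier arc has $r_i^+>\beta$. If $i\in Y'$, some later arc has $r_i^->\beta$. Condition 3 thus makes one of the three nonnegative terms in (8) exceed $\beta$. A shortest path in the new graph, if one exists, has the required properties. Q.E.D.

### Proof of Proposition 2

Put $\tau=6N^2\epsilon$ and $\delta=\eta/8$. For part b), take $C=P$.

*Step 1: A polynomial family of free sets.* Let $\mathcal E$ consist of the sets $\{k:a_k'Sa_k\le1\}$, where $S$ ranges over symmetric $s\times s$ matrices. These are determined by sign patterns in dimension $s(s+1)/2$, so $\mathcal E$ has $N^{O(s^2)}$ members and can be listed.

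Every set $\operatorname{cl}E$ belongs to $\mathcal E$. Indeed, let $M=\sum_{l\in E}a_la_l'$, with pseudoinverse $M^+$. Then $k\in\operatorname{cl}E$ exactly when $a_k$ lies in the range of $M$ and $a_k'M^+a_k\le1$. We may take $S$ to be $M^+$ plus a large multiple of the orthogonal projection onto $\ker M$.

Let $\mathcal G$ consist of $\emptyset$ and the intersections of members of $\mathcal E$ with $F_C$ or with $F_P$. Let $\mathcal F$ consist of the sets

$$G\cup K\cup\{k\in G':k<i\}, \tag{9}$$

where $G,G'\in\mathcal G$, the set $K\subset F_P$ has at most one element, and $0\le i\le N$. Construct the graph of Proposition 4 for this family. Since $\tau/\delta=384N^3$, its size is $(qN)^{O(s^2)}$.

*Step 2: The graph contains all nearly optimal points.* For $u\in C$, let $F(u)$ be the free set at which the growth from $u$ in $C$ with tolerance $6N^2\eta$ ends. We claim:

$$\text{if }u\in C\text{ and }J(u)\le J_P+\epsilon,\text{ then }u\text{ is spelled by a path through a node with free set }F(u). \tag{10}$$

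Each edge used by this growth has height at most $6N^2\eta+4N\eta\le\tau$ in $P$. Its steps are therefore valid steps of the growth in $P$ with tolerance $\tau$. Since $P$ is $\epsilon$-open, they can be continued until $F_P\subset\operatorname{cl}E$.

We obtain an increasing sequence of members of $\mathcal G$. It starts with $\emptyset$, runs through the sets $F_C\cap\operatorname{cl}E$ up to $F(u)$, and then runs through the sets $F_P\cap\operatorname{cl}E$ up to $F_P$. Pass from each set $G$ to the next set $G'$ by first inserting the stage just added to $E$, if there is one, and then inserting the remaining stages in increasing order.

Every intermediate set $F$ has the form (9). It also satisfies $E\subset F\subset\operatorname{cl}E$ for the current $E$, and the face $(u,F)$ contains all edges used so far. Thus $(u,F)$ is $\tau$-spanned, and Proposition 4b) proves (10).

Delete the arcs whose labels disagree with the fixed controls of $C$, and discard unreachable nodes. Let $\hat J$ be the least value of a complete path. By (10),

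$$|\hat J-J_C|\le\delta.$$

A path of value $\hat J$ spells a point of cost at most $J_C+2\delta$. If $\epsilon\le1$, integrality makes this point a minimizer. This proves b).

*Step 3: Estimating the edges that leave a face.* Fix a node $\nu$ whose free set $F$ is a proper subset of $F_C$. Let $\pi_0$ be a shortest path from the root to $\nu$, spelling $h_0$. For any path $\pi$ to $\nu$, spelling $h$, put $\lambda(\pi)=|\pi|-|\pi_0|\ge0$. By (7),

$$|J(h,t)-J(h_0,t)-\lambda(\pi)|\le2\delta\quad\text{for all tails }t. \tag{11}$$

Let $T$ be the set of tails $t$ for which $(h_0,t)$ is spelled by a complete path, not necessarily through $\nu$. Since $J_C+4N\eta+2\delta\le J_P+\epsilon$, (10) and (11) give

$$J(h,t)\le J_C+4N\eta\quad\Longrightarrow\quad t\in T. \tag{12}$$

Skip $\nu$ if $T$ is empty. Otherwise let $\mu$ be the least value of a complete path whose labels agree with $h_0$. It is within $\delta$ of $\min_{t\in T}J(h_0,t)$.

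Consider an index $i=(k,b,b')$ with $k\in F_C\setminus F$ and $j=b'-b\ne0$. If $h_k=b$, changing stage $k$ of $(h,t)$ to $b'$ gives an edge whose height in $C$ is

$$H_i(h,t)=2J(h,t)-2J_C+2j\langle y(h)+y(t),a_k\rangle+\gamma_i,$$

where $\gamma_i=j^2\langle a_k,a_k\rangle+c_k(b')-c_k(b)$. A shortest path computation over the complete paths that agree with $h_0$ gives a number $\mu_i$ within $2\delta$ of

$$\min_{t\in T}\big[2J(h_0,t)+2j\langle y(t),a_k\rangle\big],$$

because the second term is additive along the arcs. Define

$$\Phi_i(\pi)=2\lambda(\pi)+2j\langle y(h),a_k\rangle+\mu_i+\gamma_i-2\hat J+\eta .$$

The errors from (11), $\mu_i$, and $\hat J$ total at most $4\delta+2\delta+2\delta=\eta$. Whenever $h_k=b$, we therefore have

$$0\le\min_{t\in T}H_i(h,t)\le\Phi_i(\pi)\le\min_{t\in T}H_i(h,t)+2\eta. \tag{13}$$

*Step 4: The search.* Restrict the graph to paths from the root to $\nu$. Give an arc with label $(k,b)$ the vector consisting of $ba_k$ and its length. If $k\in F_C$, give it all the marks $(k,b,b')$ with $b'\ne b$. Each $\Phi_i$ is affine in the sum of these vectors, and (13) supplies the hypothesis of Proposition 5.

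Apply that proposition with $\beta=6N\eta$. Accept the path that it returns, if any, when

$$\lambda(\pi)+\mu\le\hat J+\eta+4\delta. \tag{14}$$

Do this for every eligible node $\nu$.

Suppose that a path spelling $h$ is accepted, and put $C'=(h,F)$. By (11) and (14),

$$J_{C'}\le\lambda(\pi)+\mu+3\delta\le J_C+\eta+8\delta=J_C+2\eta.$$

Suppose that some edge leaving $C'$ had height $H_i(h,t)\le4N\eta$. Then $t\in T$ by (12), and (13) would give $\Phi_i(\pi)\le(4N+2)\eta\le\beta$. This contradicts the fact that $\pi$ is $\beta$-clear. Hence $C'$ has both required properties.

Finally, suppose that $C$ is not $\eta$-open. Then some $u\in C$ satisfies $J(u)\le J_C+\eta$ and $F(u)\ne F_C$. By (10), its head is spelled by a path $\pi$ to a node $\nu$ with free set $F(u)$. Its tail lies in $T$ by (12), and (11) shows that $\pi$ satisfies (14).

All edges of $C$ leaving $(u,F(u))$ have height greater than $6N^2\eta=N\beta$. By (13), $\pi$ is $N\beta$-clear. The search at $\nu$ therefore returns a path no longer than $\pi$, and that path is accepted. Consequently, if no path is accepted, $C$ is $\eta$-open.

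All the graphs used have size $(qN)^{O(s^2)}$, and all numbers have polynomial length. This proves a). Q.E.D.

## V. Examples and a Limitation

*Example 1:* Let the edge weights of a complete graph be $w_{kl}=\langle a_k,a_l\rangle$ for $k\ne l$, where the vectors $a_k\in\mathbb Q^s$ and the rational symmetric form are given. The negative of the weight of the cut $u\in\{0,1\}^N$ is

$$\sum_{k<l}w_{kl}(2u_ku_l-u_k-u_l).$$

Since $u_k^2=u_k$, this has the form (3). For fixed $s$, a locally maximal cut can thus be found in polynomial time. Linear terms may be added freely, so the same holds for a stable state of a symmetric threshold network with these weights and arbitrary rational thresholds.

*Example 2:* Let the controls in (1) range over $[0,1]$, with quadratic stage costs. Suppose that every diagonal entry of the Hessian of $J$ is nonpositive. This does not require $J$ to be concave.

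Apply Proposition 1 to the vertices of the box. Along an edge from the returned vertex, the cost changes by $gt+pt^2$ for $0\le t\le1$, where $p\le0$ and $g+p\ge0$. Hence $g\ge-p\ge0$. For fixed $s$, we obtain a KKT point in polynomial time. If all the diagonal entries are negative, then $g>0$ on every such edge, and the point is a strict local minimum.

The restriction to one stage at a time cannot be replaced by an arbitrary fixed number of stages, unless all problems in PLS can be solved in polynomial time.

*Proposition 6:* Finding a sequence that cannot be improved by changing at most eleven stages is PLS-complete, even for a scalar state, $A_k=1$, $Q>0$, and $q=1$.

*Proof:* Membership in PLS is immediate. Local max-cut is PLS-complete on graphs of maximum degree five [4]. Given such a graph with integer weights $w_e$, number its edges $e=1,2,\dots$. Use a binary control $z_v$ for each vertex and two binary controls $\alpha_e,\beta_e$ for each edge $e=\{v,v'\}$. Put

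$$d_e=z_v+z_{v'}-2\alpha_e-\beta_e,\qquad x_N=\sum_e10^ed_e,\qquad J=Wx_N^2-\sum_ew_e\beta_e,$$

where $W=1+\max_e|w_e|$. This is an instance of (1), (2).

Suppose that $e$ is the largest index with $d_e\ne0$. Since all $|d_e|\le3$, the earlier terms of $x_N$ have absolute sum less than $10^e/3$. Thus $|x_N|>2\cdot10^e/3$. Resetting $\alpha_e,\beta_e$ to make $d_e=0$ gives $|x_N|<10^e/3$, which decreases $J$.

At a solution, therefore, all $d_e$ vanish, and $J$ is the negative of the weight of the cut $z$. Moving one vertex and restoring the equations on its edges changes at most eleven controls. The cut is consequently locally maximal. Q.E.D.

## VI. Conclusions

The rank that sets the cycle length in [1] also controls the complexity of exact stagewise optimization with quantized controls and a quadratic terminal cost. At any fixed rank the problem is solvable in polynomial time, with no assumption of convexity, stability, or nondegeneracy.

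The exponent is large, and we have not implemented the method. It computes some stagewise optimal sequence, which need not be the one reached by descent from a prescribed starting point. We leave open whether the exponent can be made independent of $s$, whether changes at two stages can be handled, and whether the result extends to arbitrary finite sets of vector controls.
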